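# The Big-M Window of the Traveling Salesman QUBO: Near-Optimal Tours from Single Bit Flips on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalization weight $M$ in a quadratic unconstrained binary optimization (QUBO) problem must be large enough to enforce the constraints and small enough to let the solver move. We prove that these requirements are compatible for the standard QUBO of the symmetric traveling salesman problem on $N$ cities with independent uniform distances in $[0,1]$. For every fixed $\epsilon>0$, with high probability over the instance, single-flip Metropolis dynamics with $M=C(\ln N)/N$ and a suitable fixed temperature returns a feasible tour within a factor $1+\epsilon$ of optimal in polynomial time, from every initial bit string. The constant $C$ is absolute, and the degree of the polynomial depends on $\epsilon$. This order of $M$ is the only one with such a guarantee. For weights of smaller or larger order, the dynamics needs superpolynomial time from a worst-case start at every fixed temperature. So does the constraint-preserving dynamics that exchanges two cities at a time.

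---

Annealers and Ising machines handle constraints through a penalty term with a weight $M$. Alessandroni et al. [1] found on Fujitsu's Digital Annealer that the usable weights form a narrow window. Below it the outputs are infeasible, and above it their objective values deteriorate. Extending work on exact solvers [2], they gave an algorithm that computes a sufficient weight for an exact Gibbs sampler.

The Gibbs model can explain only the lower end of this window. For an exact sampler, raising $M$ increases the probability of every feasible point. The harm done by a large weight comes from the dynamics, which must cross infeasible states. This leaves open whether any weight lets an actual solver reach feasible and good solutions in polynomial time.

The traveling salesman problem (TSP), one of the benchmarks of Ref. [1], is the classical test of this question. Its encoding by $N^2$ bits goes back to Hopfield and Tank [3], and doubts about its scaling are almost as old [4]. The usual rule takes $M$ above the largest distance, which makes the ground state an optimal tour [5, 6]. Moreover, even the reversal of one segment of a tour can require order $N$ bit flips, a drawback discussed by Heim et al. [7].

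Here we locate the window, up to constant factors, for the random-link TSP [8, 9] and the single-flip Metropolis solver at fixed temperature. Inside the window the solver is a polynomial-time approximation scheme on the unmodified QUBO, with no post-processing. The appropriate weight is smaller than the usual one by a factor of order $N/\ln N$. Over a wide range of larger weights we also determine the worst-case run-time up to a constant in the exponent.

Near-optimal tours for this ensemble can be computed by a specialized algorithm of Frieze [10]. Our question concerns a generic solver that sees only the QUBO matrix. General convergence theorems for annealing [11] give no polynomial bound here. Polynomial guarantees are known for matchings [12, 13] and spanning trees [14], while work on annealing for random TSP instances has sought lower bounds [15]. To our knowledge, no polynomial-time approximation guarantee was known for single-flip dynamics on the standard TSP QUBO.

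## Results

We first formulate the problem for a solver with finite run-time and exclude weights that are too small or too large. We then prove that the remaining order of magnitude works.

### A. The Big-M problem for solvers with finite run-time

It is convenient to multiply all distances by $N$. Thus the edges $e$ of the complete graph on $N$ cities have independent lengths $d(e)$, uniform on $[0,N]$. We write $d(S)$ for the total length of an edge set $S$, and $L^*$ for the length of a shortest tour. The abbreviation *w.h.p.* means with probability tending to one over the instance. Throughout, $N$ is large in terms of all fixed parameters, and $C$ denotes absolute constants. Wästlund [9] proved that $L^*/N$ converges in probability to $2.0415\ldots$, so w.h.p.

$$2N\le L^*\le 3N. \tag{1}$$

A *string* is a matrix $x\in\{0,1\}^{N\times N}$ with $n=N^2$ bits. Its rows are the times $t\in\mathbb Z_N$ and its columns are the cities. The QUBO energy is $E=E^{(o)}+ME^{(p)}$, where $M\ge0$ and

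$$
\begin{aligned}
E^{(o)}(x)&=\sum_t\sum_{i\ne j}d(ij)\,x_{t,i}\,x_{t+1,j},\\
E^{(p)}(x)&=\sum_t\Big(1-\sum_i x_{t,i}\Big)^2+\sum_i\Big(1-\sum_t x_{t,i}\Big)^2 .
\end{aligned}\tag{2}
$$

The feasible set $\mathcal F$ consists of the permutation matrices. Let $\mathcal G_\alpha\subseteq\mathcal F$ be the set of those encoding tours of length at most $\alpha L^*$.

In each step, the *Metropolis solver* at inverse temperature $\beta$ picks a uniformly random bit. It flips that bit with probability $\frac12\min\{1,e^{-\beta\Delta E}\}$, where $\Delta E$ is the resulting change in energy. The factor $\frac12$ removes parity effects. We denote the state after $\tau$ steps by $X_\tau$ and the Gibbs distribution by $\pi\propto e^{-\beta E}$.

The following definition adds a time bound to the $\eta$-reformulations of Ref. [1].

**Definition 1.** The *time to solution* $\tau_\alpha(M)$ is the least $\tau$ such that, for some $\beta\ge0$, we have $\Pr[X_\tau\in\mathcal G_\alpha]\ge\frac12$ from every initial string. It is infinite if no such $\tau$ exists.

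Our lower bounds also apply to a solver that records the best state it has seen. We call a chain *$\varrho$-slow* if, for every $\tau$, there is an initial state from which it visits $\mathcal G_\alpha$ within $\tau$ steps with probability at most $(\tau+1)\varrho$.

**Theorem 2.** *Fix $\alpha>1$ and $\delta\in(0,1)$. There is $c>0$ such that w.h.p. the following hold for all $\beta\ge0$.*

*(a) If $M\le(1-\delta)\ln N$, then $\pi(\mathcal G_\alpha)\le e^{-N^{\delta/2}}$, and the solver is $e^{-N^{\delta/2}}$-slow.*

*(b) If $M\ge8\ln N$, the solver is $e^{-c\min\{M,N\}}$-slow.*

*(c) The Metropolis chain on $\mathcal F$ that proposes to exchange the positions of two uniformly random cities is $e^{-N^{1/3}}$-slow.*

The proof is in Appendix A. Parts (a) and (b) leave $M=\Theta(\ln N)$ as the only candidate for a polynomial time to solution.

### B. A weight with a polynomial-time guarantee

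The main result shows that this candidate works.

**Theorem 3.** *There is an absolute constant $C_0\ge8$ such that, for every $\epsilon\in(0,1)$, there is $K_\epsilon$ for which the following holds w.h.p. If*

$$C_0\ln N\le M\le\sqrt N,\qquad \beta\ge C_0/\epsilon,\qquad \tau\ge e^{K_\epsilon\beta M},$$

*then from every initial string*

$$\Pr[X_\tau\in\mathcal G_{1+\epsilon}]\ge1-1/N .$$

For $M=C_0\ln N$ and $\beta=C_0/\epsilon$, the required time is polynomial in $N$. Theorems 2 and 3 together give the following description of the window.

**Corollary 4.** *For fixed $\epsilon,\delta\in(0,1)$, w.h.p.*

$$
\tau_{1+\epsilon}(M)\ \begin{cases}
=\infty, & M\le(1-\delta)\ln N,\\
=e^{\Theta(M)}, & C_0\ln N\le M\le\sqrt N,\\
\ge e^{\Omega(\min\{M,N\})}, & M>\sqrt N .
\end{cases}
$$

The first line holds because a finite time to solution implies $\pi(\mathcal G_{1+\epsilon})\ge\frac12$, by stationarity.

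The proof of Theorem 3 does not use a bound on the mixing time. We show that every bad string has a path to a string of much lower energy, and that these paths do not overlap too much. The next lemma turns such paths into a guarantee. It combines local stationarity, in the sense of Liu et al. [16], with canonical paths [13].

**Lemma 5 (Escape).** *Let $\mathcal X$ be a set of strings. Suppose that each $x\in\mathcal X$ has a path $\gamma_x$ of at most $\Lambda$ flips to a string $\phi(x)$, and that for every string $z$*

$$\sum_{x:\,z\in\gamma_x}e^{\beta(E(z)-E(x))}\le R,\qquad \sum_{x:\,\phi(x)=z}e^{\beta(E(z)-E(x))}\le R'. \tag{3}$$

*Then, from every initial string and for all $\tau\ge1$,*

$$\Pr[X_\tau\in\mathcal X]\le2R'+\big(1+12n\Lambda R\ln(1/\pi_{\min})\big)\,\tau^{-1/4}.$$

The paths come from a simple observation. An empty row costs $2M$ and hides the two tour edges next to it, however long they are. A segment of any length can therefore be reversed from the outside in, with a bounded number of empty rows hiding the temporary junctions. This takes many flips but crosses a barrier of only $O(M)$. In the same way the solver can carry out long exchanges of Lin–Kernighan type [17].

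To make this precise, consider a string $x$ with at most two ones in each row. A *labelling* is a bijection from its rows to the cities. Let $B(c)$ be the set of cities that have a one in the row labelled $c$, and put

$$w(cc')=\sum_{i\in B(c),\ j\in B(c'),\ i\ne j}d(ij).$$

The labels, read in row order, form a tour $F_0$ with $E^{(o)}(x)=w(F_0)$. A city $c$ is *regular* if $B(c)=\{c\}$ and $c$ occurs in no other row. Feasible strings are always labelled so that all cities are regular, and then $w=d$.

**Definition 6.** A *$J$-ladder* for a labelled string is a sequence $F_0,F_1,\dots,F_k$ of spanning graphs, with $k\le N$ and $F_0$ as above. Each $F_j$ has maximum degree at most two and at most $J$ components, and $|F_{j-1}\triangle F_j|\le J$. The ladder comes with at most four *special* cities and with edge sets $S_j$, called *supports*, such that:

- $S_j$ is a union of at most two connected edge sets;
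- every city on $S_j$ is regular or special;
- every edge of $F_j\triangle F_0$ lies in $S_j$ or joins two special cities.

**Lemma 7 (Lifting).** *A $J$-ladder for $x$ yields a path of $O(J^2N^2)$ flips starting at $x$. Each string $z$ on the path carries an index $j$, equal to $k$ for the last string, and the following hold.*

*(a) $E^{(o)}(z)\le w(F_j)$ and $E^{(p)}(z)\le E^{(p)}(x)+88J$.*

*(b) If $F_k$ is a tour, the last string consists of the rows of $x$ in the cyclic order $F_k$.*

*(c) Given $z$ and $S$, at most $2^{|S|}N^{O(J)}$ strings $x$ have a $J$-ladder whose path contains $z$ with $S_j=S$.*

Lemmas 5 and 7 hold for all nonnegative symmetric distances and are proved in Appendix B. Randomness enters in three places. First, there are few short supports. By Appendix C, w.h.p.

$$\sum_S2^{|S|}e^{-20\,d(S)}\le N^3, \tag{4}$$

where $S$ ranges over the unions of at most two connected edge sets.

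Second, a constraint violation can be repaired at logarithmic cost, however many other violations are present. Call a string *tame* if, at each of its ones, the row sum and the column sum add up to at most three.

**Proposition 8 (Repair).** *W.h.p. the following holds for every tame infeasible string $x$. Deleting at most five ones gives a string $x'$ with the same penalty, which has a labelling and a $4$-ladder ending in a tour, with*

$$w(F_j)\le E^{(o)}(x)-\tfrac13d(S_j)+C\ln N\quad\text{for all } j. \tag{5}$$

*Once the rows of $x'$ are in the cyclic order $F_k$, a single one can be inserted so that the penalty drops by two and the objective is at most the right side of (5) for $j=k$.*

Third, every tour with no very long edge is either near-optimal or can be shortened substantially along a ladder.

**Proposition 9 (Improvement).** *There is an absolute constant $c_0>0$ such that, for every $\epsilon\in(0,1)$, there is $J$ for which the following holds w.h.p. Every tour $H$ with $d(H)>(1+\epsilon)L^*$ and no edge longer than $3\sqrt N$ has a $J$-ladder with*

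$$d(F_j)\le d(H)-c_0\epsilon\, d(S_j)\quad\text{for all } j,\qquad d(F_k)\le d(H)-c_0\epsilon\, d(S_k)-N^{11/21}.$$

These propositions are proved in Appendices D and E.

**Proof of Theorem 3.** Assume (4) and the conclusions of both propositions. None of these events involves $M$ or $\beta$. Take $C_0$ large enough that $\beta/3\ge20$ and $c_0\epsilon\beta\ge20$. We divide the strings outside $\mathcal G_{1+\epsilon}$ into three classes and verify (3) for each.

*Class 1: some flip lowers the energy by at least $M$.* We take this flip as the path. Then $R=n+1$ and $R'=ne^{-\beta M}\le N^{-2}$ satisfy (3).

Deleting a one with row sum $a$ and column sum $b$ changes the penalty by $6-2(a+b)$ and does not increase the objective. So this class contains every string that is not tame. It also contains every tour outside $\mathcal G_{1+\epsilon}$ with an edge longer than $3M$.

*Class 2: the remaining infeasible strings.* These are tame. The path makes the deletions of Proposition 8, follows the lifted ladder, and ends with the insertion. A string $z$ of index $j$ on the lifted part satisfies

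$$E(z)-E(x)\le-\tfrac13d(S_j)+CM,$$

and the endpoint satisfies

$$E(\phi(x))-E(x)\le-\tfrac13d(S_k)+C\ln N-2M .$$

Group the terms of (3) by their support $S$. The extra flips have only polynomially many descriptions, so by Lemma 7(c) each group has at most $2^{|S|}N^{C}$ terms. The strings met during the initial deletions have energy at most $E(x)$ and contribute at most $N^C$. By (4), we may take

$$R=e^{C\beta M},\qquad R'=N^{C}e^{\beta(C\ln N-2M)}\le N^{-2},$$

provided $C_0$ is large enough.

*Class 3: the remaining tours.* Their edges have length at most $3M\le3\sqrt N$, so we can lift the ladder of Proposition 9. Grouping by supports again, we may take

$$R=e^{O(J)\beta M},\qquad R'=N^{O(J)}e^{\beta(88JM-N^{11/21})}\le N^{-2}.$$

All paths have at most $N^3$ flips, and $\ln(1/\pi_{\min})\le n+\beta\max E\le4\beta N^4$. Applying Lemma 5 to each class gives

$$\Pr[X_\tau\notin\mathcal G_{1+\epsilon}]\le6N^{-2}+e^{O(J)\beta M}\tau^{-1/4}.$$

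This is at most $1/N$ when $K_\epsilon$ is a sufficiently large multiple of $J$. ∎

We add four comments.

(i) The initial string is arbitrary. The guarantee therefore covers every annealing schedule that ends with $\tau$ steps at parameters allowed by Theorem 3.

(ii) Letting $\tau\to\infty$ determines the order of the optimal weight $M^*_\eta$ of Ref. [1]. For fixed $\eta\in(0,1)$, $\beta\ge C_0/\epsilon$ and energy threshold $(1+\epsilon)L^*$, w.h.p.

$$(1-\delta)\ln N\le M^*_\eta\le C_0\ln N .$$

Thus a constant multiple of the weight needed by the ideal sampler suffices for the actual solver.

(iii) The usual rule $M>\max_e d(e)$ gives $\tau_\alpha(M)\ge e^{\Omega(N)}$. So does Algorithm 1 of Ref. [1], with the objective lower bound $0$ and the cut-off used there for the TSP. Its bound on the infeasible mass is at least $N\cdot N!\,e^{-2\beta M}$, from tours with one city deleted. Its bound on the desired mass is at most $N!\,e^{-\beta L^*}$. Any weight it returns is therefore at least $L^*/2\ge N$ once $N\ge(1-\eta)/\eta$. This is consistent with its guarantee, which concerns exact samplers.

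(iv) By Theorem 2(c), the well-tuned penalty is superpolynomially faster, from a worst-case start, than enforcing the constraints exactly through exchanges of two cities.

## Discussion

On random-link instances, the standard TSP QUBO has a range of weights in which the simplest solver finds near-optimal tours in polynomial time. Both ends of the range have order $\ln N$, or $(\ln N)/N$ for distances in $[0,1]$. Below it, the solver prefers to omit cities that have no close neighbor. Above it, the solver can no longer afford the few empty rows through which it rearranges the tour.

The result is asymptotic. Our constants are very large, and the degree of the polynomial is exponential in a power of $1/\epsilon$. The lower bounds concern fixed temperatures and worst-case starts, and weights between $\ln N$ and $C_0\ln N$ are not resolved. We also do not cover Euclidean instances or the parallel-trial dynamics of the Digital Annealer. Since Lemmas 5 and 7 are deterministic, other ensembles can be approached by proving analogues of (4) and the two propositions.

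## Appendix A: Lower bounds outside the window

We repeatedly use $\mathbb E\,e^{-s\,d(e)}\le1/(sN)$ for $s>0$. Summing over all edge sets and taking $s=(2a)^{-1/2}$ gives

$$\mathbb E\,\#\{S:d(S)\le aN\}\le e^{saN}\Big(1+\frac1{sN}\Big)^{N^2/2}\le e^{N\sqrt{2a}}. \tag{A1}$$

**Proof of Theorem 2.** A chain started in its stationary distribution $\pi$ visits $\mathcal G_\alpha$ within $\tau$ steps with probability at most $(\tau+1)\pi(\mathcal G_\alpha)$. Hence it is $\pi(\mathcal G_\alpha)$-slow.

*High temperatures.* Each tour has $2N$ encodings. By (1) and (A1), w.h.p. $|\mathcal G_\alpha|\le e^{3\sqrt\alpha N}$.

Fix an integer $b$ and a sequence $(r_i)\in\{1,\dots,b\}^{\lfloor N/2\rfloor}$. Start at city 1 and, at step $i$, move to the $r_i$-th nearest unvisited city. Each step examines at least $N/2$ fresh edges. The step lengths are thus independent, with means at most $2b$ and bounded variances, so their sum is w.h.p. at most $2bN$.

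The edges among the unvisited cities are still unexamined. By Ref. [9], these cities w.h.p. have a tour of length at most $3N$. Opening it and adding two joining edges completes a full tour of length at most $(2b+5)N$.

The failure probability is $o(1)$ uniformly in the sequence. So w.h.p. at least $\frac12b^{\lfloor N/2\rfloor}$ feasible strings have objective at most $(2b+5)N$. Choose $b$ so that this number exceeds $e^{(3\sqrt\alpha+2)N}$, and set $\beta_0=1/(2b+5)$. For $\beta\le\beta_0$ we obtain

$$\pi(\mathcal G_\alpha)\le\pi(\mathcal G_\alpha\mid\mathcal F)\le e^{-N}.$$

This proves all three parts for such $\beta$, with $c=\beta_0$. From now on, let $\beta>\beta_0$.

*(a)* Call a city *remote* if all its edges are longer than $(1-\delta)\ln N$. These are the isolated vertices of a random graph, and by the second moment method there are w.h.p. at least $N^\delta/2$ of them. Also, w.h.p. every city has at most $2\ln^2N$ edges shorter than $\ln^2N$. For every city $u$, therefore,

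$$\sum_{v\ne u\text{ remote}}e^{-\beta(d(uv)-M)}\le3\ln^2N .$$

Every tour $x$ contains at least $N^\delta/6$ pairwise nonadjacent remote cities. Delete any $j=\lceil N^{\delta/2}\rceil$ of them, say $v_1,\dots,v_j$, with predecessors $u_1,\dots,u_j$. The resulting string $z$ satisfies

$$\pi(x)\le\pi(z)\prod_ie^{-\beta(d(u_iv_i)-M)}.$$

Since $z$ determines the predecessors of its empty rows, summing gives

$$\Big(\frac{N^\delta}{6j}\Big)^j\pi(\mathcal F)\le(3\ln^2N)^j .$$

Hence $\pi(\mathcal F)\le e^{-j}$.

*(b)* The edges with lengths in $[2\ln N,4\ln N]$ form a random graph with edge probability $2\ln N/N$, which w.h.p. has a Hamiltonian cycle [18]. This tour is not in $\mathcal G_\alpha$. Every flip from it raises the energy by at least $2M-8\ln N\ge M$. The solver therefore leaves it with probability at most $e^{-\beta_0M}$ per step.

*(c)* Start from the same tour, and put $D=N^{2/5}$. Suppose some exchange creates only edges of length at most $D$.

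If the two cities are at distance one or two along the tour, we find a path of three or four tour edges with two chords of length at most $D$. Otherwise we find six cities spanning four tour edges and four new edges of length at most $D$. Tour edges have length at most $4\ln N$. The expected numbers of such subgraphs are $O(D^2\ln^4N/N)$ and $O(D^4\ln^4N/N^2)$, and both tend to zero.

So w.h.p. every exchange raises the length by at least $D-16\ln N$, and it is accepted with probability at most $e^{-N^{1/3}}$. ∎

## Appendix B: From ladders to the dynamics

**Proof of Lemma 5.** Let $P$ be the transition matrix, and let $f_t$ be the density of the law of $X_t$ with respect to $\pi$. Then $f_{t+1}=Pf_t$. Put

$$\mathcal D(f)=\sum_{x,y}\pi(x)P(x,y)\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2 .$$

The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives

$$\mathbb E_\pi[f\ln f]-\mathbb E_\pi[Pf\ln Pf]\ \ge\ \Delta:=\sum_{x,y}\pi(x)P(x,y)\big(\sqrt{f(y)}-\sqrt{Pf(x)}\big)^2 .$$

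Since $P(x,x)\ge\frac12$, we have $\mathcal D(f)\le2\Delta+2\,\mathbb E_\pi(\sqrt f-\sqrt{Pf})^2\le6\Delta$. Telescoping yields

$$\sum_{t\ge0}\mathcal D(f_t)\le6\ln(1/\pi_{\min}). \tag{B1}$$

Erase loops from the paths. For any density $f$,

$$\sum_{x\in\mathcal X}\pi(x)f(x)\le2\sum_{x\in\mathcal X}\pi(x)f(\phi(x))+2\sum_{x\in\mathcal X}\pi(x)\big(\sqrt{f(x)}-\sqrt{f(\phi(x))}\big)^2 .$$

The first term is at most $2R'$. By (3), the strings whose paths use a given flip $\{z,z'\}$ have total mass at most

$$R\min\{\pi(z),\pi(z')\}=2nR\,\pi(z)P(z,z').$$

By Cauchy–Schwarz along each path, the second term is therefore at most $2n\Lambda R\,\mathcal D(f)$.

By (B1), some $t$ with $\tau\le t<\tau+\tau^{1/4}$ has $\mathcal D(f_t)\le6\ln(1/\pi_{\min})\tau^{-1/4}$. It remains to pass from $t$ to $\tau$. As $P=\frac12(I+P')$ for a stochastic matrix $P'$, the laws of $X_s$ and $X_{s+1}$ differ in total variation by no more than $\mathrm{Bin}(s,\frac12)$ and $\mathrm{Bin}(s+1,\frac12)$ do. This is at most $s^{-1/2}$. The laws of $X_t$ and $X_\tau$ thus differ by at most $\tau^{-1/4}$. ∎

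**Proof of Lemma 7.** An *arrangement* $\sigma$ is a list of all labels. We also write $\sigma$ for the tour formed by its cyclically adjacent pairs. Let $\sigma_0$ be the given arrangement, and let $\sigma_j$ traverse the components of $F_j$ one after another. Both $\sigma_j\setminus F_j$ and $F_j\setminus\sigma_j$ have at most $J$ edges, so $|\sigma_j\setminus\sigma_{j-1}|\le3J$.

It follows that $\sigma_j$ arises from $\sigma_{j-1}$ by cutting the list into $b\le3J+2$ blocks, permuting them and reversing some. This can be done with at most $2b$ reversals of intervals made of whole blocks. Perform each reversal by exchanging its two outermost entries, then the next two, and so on. At any moment, a partial reversal has at most four new adjacencies. We thus pass from $\sigma_{j-1}$ to $\sigma_j$ by $O(JN)$ transpositions, through arrangements $\sigma$ with

$$|\sigma\setminus F_j|\le b+4+J\le10J .$$

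Since $|F_j|\le N$, these also satisfy $|\sigma\triangle F_j|\le20J$.

For each such pair $(\sigma,j)$, form a string $z(\sigma,j)$ by ordering the rows of $x$ as in $\sigma$ and emptying one of the two rows at every edge of $\sigma\setminus F_j$. Its objective is at most $w(F_j)$. The sequence of these strings starts at $z(\sigma_0,0)=x$ and ends at $z(\sigma_k,k)$, which gives (b).

Move between consecutive strings of the sequence by making all deletions first and all insertions second. Each intermediate string $z$ lies entrywise below one of the two, say $z(\sigma,j)$, and receives the index $j$. Outside at most $20J+2$ rows it agrees with the string $\tilde x$ formed by the rows of $x$ in the order $\sigma$. Hence $z$ arises from $\tilde x$ by deleting at most $44J$ ones. Row permutations preserve the penalty, and each deletion raises it by at most two. This proves (a) and the bound on the number of flips.

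For (c), we reconstruct $x$ from $z$ and $S$. Specify the deleted ones, which gives $\tilde x$. Specify the special cities and the positions of their rows. Every other city on $S$ is regular, so its row can be read off from $\tilde x$.

Next specify $\sigma\triangle F_j$ as a set of pairs of row positions. Finally specify $F_j\triangle F_0$, for which there are at most $2^{|S|+6}$ choices. These data determine $F_0$ as a cyclic order on the rows of $\tilde x$, leaving at most $2N$ possibilities for $x$. All choices together number at most $2^{|S|}N^{O(J)}$. ∎

## Appendix C: Properties of the random instance

**Proof of (4).** A connected edge set on $v$ cities consists of a spanning tree and some further edges. Summing over nonempty connected $S$, we find

$$\mathbb E\sum_S2^{|S|}e^{-20d(S)}\le\sum_{v=2}^N\binom Nv\frac{v^{v-2}}{(10N)^{v-1}}\Big(1+\frac1{10N}\Big)^{v^2/2}\le10N\sum_{v\ge2}\Big(\frac{e^{1.05}}{10}\Big)^v\le2N .$$

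So w.h.p. this sum is at most $N^{3/2}-1$. Adding one and squaring bounds the sum in (4). ∎

For the remaining properties we generate the instance from independent exponential variables of mean $3N$. There is a *directed* variable $\xi(u,v)$ for each ordered pair and a *reserve* variable $\xi_0(uv)$ for each unordered pair. Set

$$d(uv)=N\big(1-e^{-\min\{\xi(u,v),\,\xi(v,u),\,\xi_0(uv)\}/N}\big).$$

These lengths have the required distribution, and $d(uv)$ is at most each of the three variables.

Let $\Gamma(u)$ consist of the $10^4$ cities $v$ with the smallest $\xi(u,v)$, and let $\Gamma_r(u)=\{v:\xi(u,v)\le r\}$. Both notations extend to sets of cities by taking unions.

**Lemma 10.** *W.h.p. the following hold.*

*(a) $|\Gamma(X)|\ge1000|X|$ whenever $|X|\le N/10^4$.*

*(b) Every simple path $u_0v_1u_1\cdots v_ku_k$ with $k\le\log_2N$ and $v_i\in\Gamma(u_{i-1})$ for all $i$ satisfies*

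$$\sum_id(u_{i-1}v_i)\le\tfrac12\sum_id(v_iu_i)+C\ln N .$$

*(c) For all disjoint $X,Y$ of size at least $N/10^4$, some city of $Y$ has two edges of length at most $\ln N$ into $X$.*

*(d) Let $1\le m\le N/1000$ be an integer, $p=m/N$ and $r=600p^{-2/3}$. If $|X|\ge m/20$, then $|\Gamma_r(X)|\ge p^{1/3}N$.*

**Proof.** (a) Put $t=1000|X|\le N/10$. A union bound over $X$ and over $t$-sets containing $\Gamma(X)$ bounds the failure probability by

$$\sum_t\Big(\frac{eN}t\Big)^{2t}\Big(\frac t{N-1}\Big)^{10t}=o(1).$$

(b) Fix the path, and call the two sums $A$ and $D$. Let $\rho_i$ be the $10^4$-th smallest value of $\xi(u_{i-1},v)$ over cities $v$ off the path. If $v_i\in\Gamma(u_{i-1})$, then $d(u_{i-1}v_i)\le\rho_i$.

The $\rho_i$ are independent of each other and of the lengths on the path. Each is a sum of $10^4$ independent exponentials with means at most $4$. Hence $\mathbb E[\rho_ie^{\rho_i/8}]\le a$ for an absolute constant $a$, and

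$$\mathbb E\big[\mathbf 1\{v_i\in\Gamma(u_{i-1})\text{ for all }i\}\,e^{(A-D/2)/8}\big]\le(a/N)^k(16/N)^k .$$

There are at most $N^{2k+1}$ paths for each $k$, so the sum of these expectations is polynomial in $N$. Markov's inequality gives the claim.

(c) For fixed $X,Y$, the cities of $Y$ fail independently, each with probability $o(1)$. There are at most $4^N$ pairs $X,Y$.

(d) We may take $|X|=\lceil m/20\rceil$. Each city outside $X$ lies in $\Gamma_r(X)$ independently, with probability at least $1-e^{-10p^{1/3}}\ge5p^{1/3}$. By the Chernoff bound, $X$ fails with probability at most $e^{-p^{1/3}N}$. There are at most $(e/p)^{pN}\le e^{p^{1/3}N/2}$ sets $X$. Since $p^{1/3}N\ge N^{2/3}$, we can also sum over $m$. ∎

The last property will prevent short subtours. A *trail* is a walk with no repeated edge. Let $F$ be a graph of maximum degree at most two. An *$(\ell,y)$-return for $F$* is a trail such that:

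- it alternates between edges outside $F$ and edges of $F$;
- it starts and ends with edges outside $F$, and has at most $\ell$ such edges;
- its ends, which may coincide, are at distance at most $yN+2$ in $F$.

**Lemma 11 (Few returns).** *For all fixed $\ell,\kappa,a>0$ there is $y\in(0,1)$ such that w.h.p. no graph $F$ of maximum degree at most two has $\lceil\kappa N\rceil$ edge-disjoint $(\ell,y)$-returns whose union with $F$ has length at most $aN$.*

**Proof.** For a given $F$, at most $N(2N)^{j-1}\cdot3yN$ returns have exactly $j$ edges outside $F$. Giving each of them weight $N^{-j}$, the total weight of all returns is at most $3\cdot2^\ell yN$. Put $t=\lceil\kappa N\rceil$. An edge set $S$ has length at most $aN$ with probability at most $e^{aN}N^{-|S|}$. The expected number of forbidden configurations is therefore at most

$$e^{aN}\sum_FN^{-|F|}\,\frac{(3\cdot2^\ell yN)^t}{t!}\le e^{(a+1/2)N}\Big(\frac{3e\,2^\ell y}\kappa\Big)^t .$$

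This tends to zero if $y$ is small enough. ∎

## Appendix D: Repairing an infeasible string

We prove Proposition 8 using Pósa's rotations [19]. Alternating paths of logarithmic total length play a similar role in the random assignment problem [20]. Assume the conclusions of Lemma 10.

### 1. Labelling

The ones of a tame string $x$ split into isolated ones and pairs that share a row or a column. Declare one member of each pair *surplus*. Deleting surplus ones preserves the penalty and does not increase the objective.

The other ones form a partial permutation matrix with $h\ge1$ empty rows and $h$ empty columns. Complete it to a permutation, and use this permutation as the labelling. Call the $h$ added cities *ghosts*.

Each surplus one is alone in the row or the column of a ghost, so there are at most $2h$ of them. Let $I$ consist of the ghosts and the cities whose non-surplus one belongs to a pair. Then $|I|\le3h$. All cities outside $I$ are regular, and they remain so when surplus ones are deleted. Each row and each column contains at most one surplus one.

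### 2. Many ghosts

Suppose $h>N/600$. Among the positions $2,\dots,N$, choose $\lceil N/10^4\rceil$ of equal parity whose rows are labelled by ghosts. Let $X$ be the set of labels just before these positions.

Apply Lemma 10(c) to $X$ and the ghosts outside $X$. We obtain a ghost $g$ and two chosen positions $t<t'$ whose preceding labels $a,a'$ satisfy $d(ag),d(a'g)\le\ln N$. Delete the surplus ones in rows $t-1,t,t'-1,t'$ and in column $g$.

Let $F_1$ arise by reversing the positions $t+1,\dots,t'-1$. Each new edge meets one of the empty rows $t,t'$, so $w(F_1)\le w(F_0)$. This is a $4$-ladder with empty supports, whose special cities are the labels at $t,t+1,t'-1,t'$.

The empty row $t$ now lies between $a$ and $a'$. Inserting $g$ there lowers the penalty by two and costs at most $2\ln N$.

### 3. Few ghosts

Suppose $h\le N/600$, and write $H=F_0$.

*Choice of a ghost.* For a set $X$ of cities, let $\overline X$ be $X$ together with its neighbors in $H$. Let $U$ be a largest set satisfying

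$$|U|\le N/10^4,\qquad|\Gamma(U)\setminus\overline{I\cup U}|\le100|U| .$$

The empty set qualifies. Lemma 10(a) gives $1000|U|\le103|U|+3|I|$, so $|U|\le|I|/200\le N/40000$.

Let $X$ be nonempty and disjoint from $U$, with $|X|\le N/10^5$. By maximality, $U\cup X$ violates the second condition. Subtracting the bound for $U$ yields

$$|\Gamma(X)\setminus\overline{I\cup U}|>100|X| . \tag{D1}$$

Since $|\overline U|<h$, there is a ghost $g$ such that neither $g$ nor its neighbors $g^-,g^+$ in $H$ lie in $U$. These three cities are special. Delete the surplus ones in their rows and in column $g$.

Put $W=I\cup U\cup\{g^-,g,g^+\}$. Call a graph *admissible* if all its edges at non-special cities of $W$ belong to $H$.

*Rotations.* Let $u$ be an end of a Hamiltonian path, and let $v\ne u$ be a city not adjacent to $u$. The *rotation with pivot $v$* adds $uv$ and deletes the edge from $v$ to its neighbor on the side of $u$. That neighbor becomes the new end, and the other end stays fixed.

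Let $\Pi$ be an admissible Hamiltonian path with a special end $u_0$. We grow sets $X_t$ of reachable ends, starting from $X_0=\{u_0\}$. Each $u\in X_t$ will have a sequence of at most $t$ rotations leading to it, in which all successive ends lie in $X_t$ and all pivots are $\Pi$-neighbors of $X_t$.

Consider the pivots $v\in\Gamma(X_t)$ whose distance in $\Pi$ is at least three from $X_t$ and at least two from $W$. By admissibility, the second condition excludes at most nine cities outside $\overline{I\cup U}$. While $|X_t|\le N/10^5$, inequality (D1) leaves more than $95|X_t|-9$ such pivots.

For such a pivot $v\in\Gamma(u)$, the sequence leading to $u$ has touched neither $v$ nor its neighbors in $\Pi$. We can therefore extend the sequence by the rotation with pivot $v$. The new end is a $\Pi$-neighbor of $v$ outside $W\cup X_t$. Each new end comes from at most two pivots, so adding the new ends gives $|X_{t+1}|\ge2|X_t|$.

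After at most $\log_2N$ rounds we have at least $N/10^5-1$ ends outside $W$. Each sequence traces a simple path as in Lemma 10(b), and this path meets $W$ only at $u_0$. In particular, the rotations preserve admissibility and delete no edge at $W$.

*Closing.* Let $H'$ be an admissible tour with an edge $ab$ between special cities. Delete $ab$ and run the above search from $a$. For each resulting path, run it again from $b$. This gives at least $10^{-11}N^2$ pairs of cities outside $W$, each of which closes one of the resulting paths to an admissible tour.

With fixed tie-breaking, the set of pairs depends only on $(H',W,a,b)$ and the directed variables. The probability that all these pairs have $\xi_0>C\ln N$ is at most $\exp(-10^{-11}CN\ln N/3)$. There are at most $e^{2N\ln N}$ tuples $(H',W,a,b)$. So, for large $C$, w.h.p. every such set contains a pair of length at most $C\ln N$.

*The ladder.* Apply this procedure first to $gg^+$ and then to $g^-g$. The successive graphs form a $4$-ladder ending in a tour. Its support $S_j$ is the set of edges added or deleted so far, apart from $gg^+$ and $g^-g$. It has at most two components, because the first stage leaves a connected set containing $g$.

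Let $A$ and $D$ be the total added and deleted lengths so far, again omitting these two edges. There are at most four rotation sequences and two closing edges, so Lemma 10(b) gives $A\le D/2+C\ln N$. Since $d(S_j)\le A+D$, we obtain

$$A-D\le-\tfrac13d(S_j)+\tfrac43C\ln N .$$

The deleted edges counted in $D$ join regular cities, so $w=d$ on them. Every end $c$ of an added edge has $B(c)\subseteq\{c\}$, so $w\le d$ on added edges. Hence $w(F_j)\le w(F_0)+A-D$, which proves (5).

Finally, insert $g$ in its own row. That row and column $g$ were empty, so the penalty drops by two. Both edges at $g$ are now added edges, whose full lengths were counted in $A$. The same bound on the objective therefore holds after the insertion. ∎

## Appendix E: Improving a long tour

We prove Proposition 9. We first find many short exchanges that would shorten the tour but leave two loose ends. We then connect a long sequence of them by cheap edges, without creating short subtours.

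### 1. Profitable pieces

A *piece* for a tour $H$ is a trail with distinct ends that alternates between edges in $H$ and edges outside $H$, starting and ending in $H$. Its gain is

$$\operatorname{gain}(q)=d(q\cap H)-d(q\setminus H).$$

Let $H$ be as in the proposition, let $H^*$ be an optimal tour, and put $\lambda=\lceil d(H)/N\rceil$. For an integer $1\le m\le N/1000$, write

$$p=m/N,\qquad r=600\,p^{-2/3},\qquad s=C_1\sqrt\lambda\,p^{-2/3}, \tag{E1}$$

where $C_1\ge600$ is the absolute constant of Lemma 12 below.

We claim that there are $\ell=\ell(\epsilon)$ and $\theta=c_0\epsilon\le\frac12$ such that w.h.p. the following holds for every such $H$. For some $m$ with $N^{1/4}\le m\le N/1000$, there is a family $\mathcal Q$ of $m$ edge-disjoint pieces in $H\cup H^*$, each with at most $\ell$ edges of $H$, satisfying

$$\operatorname{gain}(q)\ge\max\{14s,\ 2\theta\,d(q)\}. \tag{E2}$$

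*Case 1: for some $m\le N/1000$, the $m$-th longest edge of $H$ has length at least $14s$.* Take the $m$ longest edges as the pieces. The inequality $14s\le3\sqrt N$ implies $m\ge N^{1/4}$.

*Case 2: there is no such $m$.* Summing the resulting bounds on the longest edges shows that any $j$ edges of $H$ have total length at most

$$C_2\sqrt\lambda\;j^{1/3}N^{2/3}, \tag{E3}$$

for an absolute constant $C_2$. Taking $j=N$ gives $\lambda\le\lambda_0$ for an absolute constant $\lambda_0$. Define

$$\theta=\frac{\epsilon}{8\lambda_0},\qquad c_1=\min\Big\{10^{-4},\ \tfrac13\big(C_2\sqrt{\lambda_0}\big)^{-3}\Big\}.$$

Choose an integer $\ell$ so large that

$$\epsilon\ell/6\ge14C_1\sqrt{\lambda_0}\,\big(\ell/(c_1\epsilon^3)\big)^{2/3}. \tag{E4}$$

Set $\kappa=c_1\epsilon^3/(10\ell)$ and $m=\lceil10\kappa N\rceil$. Take $y$ from Lemma 11 with $a=4\lambda_0$, and assume the conclusion of that lemma. The values of $\theta,\ell,y$ depend only on $\epsilon$, and we use them in Case 1 as well.

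At each city, pair the edges of $H\setminus H^*$ with those of $H^*\setminus H$. This splits $H\triangle H^*$ into closed alternating trails. A closed trail with at most $\ell$ edges of $H$ contains a return for $H$, so there are at most $\kappa N\le N/\ell$ of these.

Cut each closed trail into as few segments as possible, each starting in $H$, ending in $H^*$, and having at most $\ell$ edges of $H$. Drop the last edge of each segment. We obtain at most $3N/\ell$ trails. Their total length is at most $2\lambda_0N$, and their total gain is at least $d(H)-L^*\ge2\epsilon N$.

Discard the trails with gain below $\epsilon\ell/6$ and those with gain below $2\theta\,d(q)$. Each of the two steps loses at most $\epsilon N/2$ of the total gain. By (E3), at least $3c_1\epsilon^3N/\ell=30\kappa N$ trails remain.

A trail with coinciding ends contains a return, so at most $\kappa N$ of the remaining trails fail to be pieces. Keep $m$ of the others. They satisfy (E2) by (E4), which proves the claim.

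### 2. A search that connects pieces

Put $G=H\cup\bigcup_{q\in\mathcal Q}q$. This graph has maximum degree at most four, and $d(G)\le2\lambda N$. For a set $X$ of cities, let $X^G$ denote $X$ together with its neighbors in $G$.

A *frame* is a spanning graph whose components are one path and possibly some cycles, each cycle having more than $yN$ edges. The path has two distinct ends, one of which is *active*.

Let $F$ be a frame or the tour $H$. A piece $q$ is *usable in $F$* if:

1. $F$ and $H$ have the same edges at every city of $q$;
2. $F\triangle q$ has no cycle with at most $yN$ edges.

If $q$ is usable in $H$, then $H\triangle q$ is a frame. If $q$ is usable in a frame $F$, then $F\triangle q$ consists of two paths and long cycles.

We extend rotations to these graphs. The pivot must have degree two and must not be adjacent to the rotated end. If the pivot lies on the path of that end, rotate as in Appendix D. If it lies on a cycle, add the new edge and delete one of the two cycle edges at the pivot. If it lies on the other path, which has a designated end $u$, add the new edge and delete the edge at the pivot that leads away from $u$. No rotation creates a cycle. When there are two paths, the new end and $u$ lie on different paths afterwards.

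We now run a depth-first search on the pieces, as in the long-path argument of Ref. [21]. All choices follow a fixed order. Each visited piece receives a frame whose active end is an end of that piece. The search also keeps a set $T$ of cities, which initially consists of the ends of all pieces.

Consider a visited piece whose frame has active end $e$. A *candidate* from this piece is a triple $(v,q,v')$ built as follows.

1. Choose $v\in\Gamma_r(e)\setminus T^G$ and rotate $e$ with pivot $v$. This gives a frame $F'$ with active end $u$.
2. Choose an unvisited piece $q$ that is usable in $F'$. In $F'\triangle q$, at least one end of $q$ is not on the path of $u$. Let $a$ be the first such end.
3. Choose $v'\in\Gamma_r(a)\setminus(T\cup\{v,u\})^G$ and rotate $a$ with pivot $v'$. Call the new end $u'$.

The pair $uu'$ is the *link* of the candidate. Adding it joins the two paths and gives a frame, whose active end we take to be the other end of $q$.

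Let $\mathcal L$ be the set of pairs outside $G$ with $\xi_0\le s$. The search repeats the following step.

- If the stack is empty, push an unvisited piece $q$ usable in $H$, with frame $H\triangle q$. Stop if there is none.
- Otherwise, if the top piece has a candidate with link in $\mathcal L$, take the first such candidate. Push its piece with the resulting frame, and add $v,u,u',v'$ to $T$.
- Otherwise, pop the top piece and call it *finished*.

The search stops when the stack holds $k=\lceil mN^{-1/7}\rceil$ pieces, or when $\lceil m/4\rceil$ pieces are finished.

Throughout, $|T|\le6m$. In every assigned frame, each city outside $T$ has degree two and both its edges lie in $G$. The same holds in $F'\triangle q$ outside $T\cup\{v,u\}$. The pivots above are therefore legitimate, and each new end is a $G$-neighbor of its pivot.

Let $\mathcal B$ be the set of links outside $G$ of all candidates from finished pieces at the time the search stops. The set of candidates from a piece only shrinks over time, so $\mathcal B\cap\mathcal L=\emptyset$.

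**Lemma 12.** *There is an absolute constant $C_1\ge600$ such that, for each fixed $y$, the following holds w.h.p. Let $1\le\lambda\le N$ be an integer, $H$ a tour, and $\mathcal Q$ a family of $1\le m\le N/1000$ edge-disjoint pieces. If $G$ has maximum degree at most four and $d(G)\le2\lambda N$, then $|\mathcal B|<p^{2/3}N^2/200$.*

**Proof.** We use a union bound over sparse subgraphs, as in Ref. [22], and a replay argument in the style of Ref. [23].

Fix $(\lambda,H,\mathcal Q)$. Condition on all directed variables and on the reserve variables of $G$. This determines $d(G)$. The pairs outside $G$ still belong to $\mathcal L$ independently, each with probability $1-e^{-s/(3N)}$.

Let $Z\subseteq\mathcal L$ be the set of links that the search uses, so that $|Z|\le m$. Running the search with $Z$ in place of $\mathcal L$ reproduces every decision. Hence $\mathcal B$ is a function of $Z$. Summing over $Z$, the conditional probability that $|\mathcal B|\ge p^{2/3}N^2/200$ is at most

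$$\sum_{|Z|\le m}\Big(\frac s{3N}\Big)^{|Z|}\exp\Big(-\frac{p^{2/3}N^2}{200}\cdot\frac s{3N}\Big)\le s^me^{N/2}e^{-C_1\sqrt\lambda N/600}\le\big(eC_1\sqrt\lambda\big)^Ne^{-C_1\sqrt\lambda N/600}.$$

By (A1), the expected number of graphs $G$ with $d(G)\le2\lambda N$ is at most $e^{2\sqrt\lambda N}$. A given $G$ of maximum degree at most four contains at most $4^N$ tours $H$. It contains at most $40^N$ families $\mathcal Q$, since a family is determined by its edges and by a partial pairing of these edges at each city. The total failure probability is thus at most

$$\sum_{\lambda=1}^N\Big(160\,eC_1\sqrt\lambda\;e^{(2-C_1/600)\sqrt\lambda}\Big)^N,$$

which tends to zero for a large enough absolute constant $C_1$. ∎

### 3. The search produces a ladder

Assume the conclusions of Lemmas 10–12, and run the search on the family from Section 1.

Suppose the stack holds $q_1,\dots,q_j$, with frames $F_1,\dots,F_j$, and put $F_0=H$. Consecutive pieces are joined by the five edges of the walk $e,v,u,u',v',a$. Let $S_j$ be the union of the pieces and these walks. It is connected and contains $F_j\triangle H$.

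Each joining walk adds three edges, of total length at most $2r+s\le3s$, and deletes two. Since $\theta\le1$, condition (E2) gives

$$d(F_j)-d(H)+\theta\,d(S_j)\le\sum_{i\le j}\big(-\operatorname{gain}(q_i)+\theta\,d(q_i)+6s\big)\le-js . \tag{E5}$$

Consecutive graphs differ in at most $2\ell+4$ edges, and each has at most $1+1/y$ components. They therefore form a $J$-ladder, with $J$ depending only on $\epsilon$. Moreover,

$$ks\ge mN^{-1/7}(N/m)^{2/3}\ge N^{11/21}.$$

So the proposition follows if the stack reaches height $k$. Suppose that it does not.

*Most pieces are usable.* Let $F$ be either $H$ or a frame $F'$ obtained in step 1 of a candidate. It differs from $H$ in $O(k\ell)=o(m)$ edges. Each city lies on at most four pieces, so only $o(m)$ pieces violate the first condition of usability. In Case 1 the pieces only delete edges, so the second condition then holds automatically.

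In Case 2, suppose that $q$ satisfies the first condition but $F\triangle q$ has a cycle with at most $yN$ edges. This cycle is not contained in $F$, whose cycles are longer. It is not contained in $q\setminus H$ either, since that is a proper subset of the tour $H^*$. It therefore contains an arc in $F\setminus q$, with at most $yN-1$ edges, that joins two distinct cities of $q$.

Take a subtrail of $q$ between these two cities. It cannot be a single edge of $F$, because that edge and the arc would form a short cycle in $F$. Removing any edges of $F$ at its two ends therefore leaves an $(\ell,y)$-return for $F$.

Returns obtained from different pieces are edge-disjoint. By (E5), $d(F)\le d(H)+r$, so $d(F\cup G)\le4\lambda_0N$. Lemma 11 now shows that at most $\kappa N\le m/10$ pieces fail in this way.

At most $\lceil m/4\rceil+k$ pieces have been visited. In both cases, then, at least $m/2$ unvisited pieces are usable in $F$. In particular, the search never stops for lack of a piece usable in $H$, so it stops with $\lceil m/4\rceil$ finished pieces.

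*There are too many links.* A city is an end of at most two pieces. The frames of the finished pieces thus have at least $m/8$ distinct active ends. By Lemma 10(d), these ends offer at least $p^{1/3}N$ pivots. In step 1, and likewise in step 3, the number of forbidden pivots is at most

$$5(6m+2)\le40m\le0.4\,p^{1/3}N .$$

Each new end comes from at most four pivots. Step 1 therefore reaches at least $p^{1/3}N/8$ distinct ends $u$.

For each such $u$, fix one frame $F'$ in which it is reached. The unvisited pieces usable in $F'$ supply at least $m/4$ distinct ends $a$. By the same count, step 3 reaches at least $p^{1/3}N/8$ distinct ends $u'$. Since $G$ has at most $2N$ edges and $p^{2/3}N^2\ge N^{4/3}$,

$$|\mathcal B|\ge\frac{p^{2/3}N^2}{128}-2N\ge\frac{p^{2/3}N^2}{200}.$$

This contradicts Lemma 12. The stack therefore reaches height $k$, which proves Proposition 9. ∎
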